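\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{\mathbb F}
\def\cH{\mathcal H}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\lat{{\rm lat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimally Conditioned Determining Sequences\\ for High-Dimensional Tensor Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well conditioned a determining sequence of density $\rho$ can be
for the $d$-fold tensor power of a kernel, as $d \to \infty$.
For a class of normalised kernels including the Gaussian and the Mat\'ern kernels,
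the optimal condition number is asymptotic to $1+\rho$, whichever kernel is used.
This law persists up to an exponentially large density, given by the entropy of the spectral density.
We find the profile of its breakdown and the exponential growth rate beyond it.
Random lattices attain the optimum, whereas every tensor product of univariate samples
misses the value $1+\rho$ by a factor exponential in $d$.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
The stability of sampling in a reproducing kernel Hilbert space~\cite{Aronszajn1950}
is governed by the spectrum of the kernel matrix.
Bounds on this spectrum in terms of the separation of the points have been studied for decades,
see~\cite{Diederichs2019,Narcowich1991,Wendland2005}, and see~\cite{Avesani2026}
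for a recent lower bound on the condition number that holds for all point sets in a fixed dimension.
For band-limited functions, Landau~\cite{Landau1967} found the critical density for stable interpolation,
and Bownik and van Velthoven~\cite{Bownik2026} showed in great generality that it can be approached.

Iske and Ohlsen~\cite{IskeOhlsen2025} call a sequence $X \subset \R^d$ {\em determining} for a kernel $K$,
if the infinite kernel matrix $A_{K,X}$ is bounded and invertible.
Such a sequence yields a sampling formula on the closed span $\cH_{K,X}$ of the functions $K(\cdot,x)$, $x \in X$.
To reach high dimensions, they show that products of determining sequences are determining for tensor product kernels.
But condition numbers multiply in this construction. This suggests a question:
{\em is the resulting exponential growth caused by the product kernel, or only by the product samples?}

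\medskip
In this work, we answer the question by computing the smallest condition number $\kappa_d(\rho)$
that a determining sequence of density $\rho$ can have for
$$
   K(x,y) = \varphi(x_1-y_1) \cdots \varphi(x_d-y_d).
$$
We assume that the Fourier transform $w$ of $\varphi$ is positive, mildly regular and peaked at the origin,
and we scale it so that $\int w = w(0) = 1$. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}
\label{eq:main}
   \frac{1+\rho}{\kappa_d(\rho)} = \Psi \left( \frac{\log \rho - hd}{\sqrt{vd}} \right) + o(1)
   \qquad \mbox{ as } d \to \infty, \mbox{ uniformly in } \rho > 0.
\end{equation}
Here $\Psi$ is the tail function of the standard normal distribution, and $h$ and $v$ are
the mean and the variance of $-\log w$ under the probability density $w$.
For example, the Gaussian $e^{-\pi \|x-y\|_2^2}$ has condition number $2^{d/4}$ on the grid $\Z^d$,
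while the optimum at the same density tends to $2$.

\medskip
The closest earlier result is due to Cohn and de Courcy-Ireland~\cite{Cohn2018}.
Their lower bound for the Gaussian energy gives $\|A_{K,X}\| \geq 1+\rho-o(1)$ for this Gaussian and fixed $\rho$.
It rests on a radial auxiliary function, and it does not concern the bottom of the spectrum.
Our key step (Theorem~\ref{thm:gap}) bounds the distance between the two ends of the spectrum,
and it needs neither radial symmetry nor a sign condition on $\varphi$.
It also extends this case of their energy bound to other product potentials.
For the matching construction, we follow Ordentlich, Regev and Weiss~\cite{Ordentlich2023} (see also~\cite{Lund2026}),
who obtained smooth lattice coverings by convex bodies from a hashing theorem of Dhar and Dvir~\cite{Dhar2024}.
The number $e^h$ goes back to Campbell's coefficient rate for products of stationary processes~\cite{Campbell1960},
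and normal profiles as in~\eqref{eq:main} are familiar from source coding~\cite{Strassen1962}.
A splitting into the identity and a part of low rank, which is the intuition behind $1+\rho$,
is known for kernel matrices of random data~\cite{ElKaroui2010}.

\medskip
We proceed in the following order.
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:necessary} provides necessary conditions valid in each dimension.
We prove the key inequality in Section~\ref{sec:gap}, construct lattices in Section~\ref{sec:lattices},
and combine the two in Section~\ref{sec:optimal}.
In Section~\ref{sec:tensor} we return to tensor product samples.

%--------------------------------------------------------------------
\section{Determining Sequences for Tensor Power Kernels}
\label{sec:setting}
%--------------------------------------------------------------------
We work with the following univariate kernels.

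\begin{definition}
\label{def:admissible}
The function $\varphi(x) = \int_\R w(\xi) e^{2\pi i x \xi} \, d\xi$ is {\em admissible},
if $w : \R \longrightarrow [0,\infty)$ is even, continuous and of bounded variation,
$w(\xi) = O(|\xi|^{-1-\beta})$ for some $\beta \in (0,1]$, $w(\xi) < w(0)$ for all $\xi \neq 0$, and
\begin{equation}
\label{eq:normal}
   \int_\R w(\xi) \, d\xi = w(0) = 1.
\end{equation}
It is {\em strictly admissible}, if in addition $w > 0$ on $\R$.
\end{definition}

Condition~\eqref{eq:normal} is a choice of units, reached by multiplying and dilating $\varphi$.
Strictly admissible examples are the Gaussian $\varphi(x) = e^{-\pi x^2}$ and, for $s > 1/2$ and suitable $a > 0$,
the Mat\'ern kernels with $w(\xi) = (1+a\xi^2)^{-s}$ and the inverse multiquadrics $\varphi(x) = (1+ax^2)^{-s}$.

\medskip
From now on, $\varphi$ is admissible, $\Phi(x) = \prod_{j=1}^d \varphi(x_j)$, $W(\xi) = \prod_{j=1}^d w(\xi_j)$,
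and $K(x,y) = \Phi(x-y)$. For a countable set $X \subset \R^d$, let $\lambda_X$ and $\Lambda_X$ be the infimum and the supremum of
\begin{equation}
\label{eq:form}
   \sum_{x,y \in X} c_x \overline{c_y} \, \Phi(x-y)
   = \int_{\R^d} \Big| \sum_{x \in X} c_x e^{2\pi i x \cdot \xi} \Big|^2 W(\xi) \, d\xi
\end{equation}
over all finitely supported $c$ with $\|c\|_2 = 1$. Note that $\lambda_X \leq 1 \leq \Lambda_X$.
The set $X$ is determining exactly if $0 < \lambda_X \leq \Lambda_X < \infty$.
In this case its {\em condition number} is $\kappa_X = \Lambda_X / \lambda_X$, and otherwise we let $\kappa_X = \infty$.
By the {\em density} of $X$ we mean the upper Beurling density
$$
   D(X) = \lim_{\ell \to \infty} \, \sup_{a \in \R^d} \ell^{-d} \, \# \big( X \cap (a+[0,\ell]^d) \big).
$$
A determining sequence is separated, since $\Phi(x-y) \leq 1-\lambda_X$ for distinct $x,y \in X$, and so its density is finite.

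\begin{definition}
The {\em optimal condition number} at density $\rho > 0$ is
$$
   \kappa_d(\rho) := \inf \{ \kappa_X \, : \, X \subset \R^d, \ D(X) \geq \rho \}.
$$
We write $\kappa_d^\lat(\rho)$ for the same infimum over lattices $X$.
\end{definition}

If $X$ is the dual of a lattice $\Gamma$ of covolume $\rho$, then $D(X) = \rho$.
Periodising~\eqref{eq:form} and using Parseval's identity gives the standard formulas
\begin{equation}
\label{eq:symbol}
   \lambda_X = \min F_\Gamma, \qquad \Lambda_X = \max F_\Gamma,
   \qquad \mbox{ where } F_\Gamma(\xi) = \rho \sum_{y \in \Gamma} W(\xi+y).
\end{equation}
If $\lambda_X > 0$, the sampling formula of~\cite{IskeOhlsen2025} then reads $f = \sum_{x \in X} f(x) L(\cdot - x)$,
with one function $L$ whose Fourier transform is $W/F_\Gamma$.

\medskip
Finally, let $h = -\int w \log w$ and $v = \int w \log^2 w - h^2$.
Both numbers are finite by the decay of $w$, and positive since $w$ is continuous with maximum $1$. We put
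$$
   m_d(\rho) := \int_{\R^d} \min \{ W, 1/\rho \}
   \qquad \mbox{ and } \qquad
   G_d(\rho) := \Psi \left( \frac{\log \rho - hd}{\sqrt{vd}} \right),
$$
where $\Psi(s) = (2\pi)^{-1/2} \int_s^\infty e^{-t^2/2} \, dt$.

\begin{lemma}
\label{lem:clt}
We have $\sup_{\rho > 0} | m_d(\rho) - G_d(\rho) | \to 0$ as $d \to \infty$.
\end{lemma}

\begin{proof}
Let $\xi$ be a random vector with density $W$, let $H = -\log W(\xi)$, and let $Z$ be an independent standard exponential variable. Then
$$
   m_d(\rho) = \mathbb E \min \{ 1, e^H/\rho \} = \mathbb P ( H + Z \geq \log \rho ).
$$
By the central limit theorem, $(H+Z-hd)/\sqrt{vd}$ converges in law to a standard normal variable.
As the limit law is continuous, the distribution functions converge uniformly.
\end{proof}

%--------------------------------------------------------------------
\section{Riesz Constants and Density}
\label{sec:necessary}
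%--------------------------------------------------------------------
In this section, $d$ is fixed. Both lemmas adapt known arguments,
the first from diffraction theory~\cite{Hof1995} and the second from
the proof of Landau's theorem by Nitzan and Olevskii~\cite{Nitzan2012}.

By {\em patches of density} $\rho \in (0,\infty)$ we mean finite sets $Y_n$ of $N_n$ points,
contained in cubes $Q_n$ of side length $\ell_n \to \infty$, such that $N_n / \ell_n^d \to \rho$.
Any set of density $\rho$ contains such patches.
Let $Q_n'$ be the cube concentric to $Q_n$ with side length $\ell_n + 2\sqrt{\ell_n}$, and let
$\sigma_n(\xi) = N_n^{-1} | \sum_{x \in Y_n} e^{2\pi i x \cdot \xi} |^2$. We consider
\begin{equation}
\label{eq:Fn}
   F_n(\eta) := \int_{\R^d} W(\xi+\eta) \sigma_n(\xi) \, d\xi
   = \frac{1}{N_n} \sum_{x,y \in Y_n} \Phi(x-y) e^{-2\pi i (x-y) \cdot \eta}.
\end{equation}
If $Y_n \subset X$, then $\lambda_X \leq F_n \leq \Lambda_X$ by~\eqref{eq:form}.

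\begin{lemma}
\label{lem:diffraction}
For patches of density $\rho$, assume that the functions $F_n$ are uniformly bounded.
Then there is a Radon measure $\sigma \geq 0$ with $\sigma(\{0\}) \geq \rho$ such that, along a subsequence,
\begin{equation}
\label{eq:F}
   F_n(\eta) \longrightarrow F_\sigma(\eta) := \int_{\R^d} W(\xi+\eta) \, d\sigma(\xi)
   \qquad \mbox{ for all } \eta \in \R^d.
\end{equation}
\end{lemma}

\begin{proof}
Since $W \geq 1/2$ near the origin, the integrals of the $\sigma_n$ over all unit cubes are uniformly bounded.
Hence a subsequence converges vaguely to a measure $\sigma$.
This gives~\eqref{eq:F}, because $W$ is continuous and its maxima over the cubes $k+[0,1]^d$, $k \in \Z^d$, are summable.

Let $U$ be a closed cube centred at the origin, and let $\psi \geq 0$ be a Fej\'er kernel with $\int \psi = 1$
and $0 \leq \widehat\psi \leq \one_U$. The function $f_n = \sum_{x \in Y_n} \psi(\cdot - x)$ has integral $(1-o(1)) N_n$ over $Q_n'$.
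By Plancherel's theorem and the Cauchy--Schwarz inequality,
$$
   N_n \int_U \sigma_n \geq \| f_n \|_2^2 \geq (1-o(1)) \frac{N_n^2}{|Q_n'|}.
$$
As $U$ is compact, we get $\sigma(U) \geq \rho$. Now let $U$ shrink to the origin.
\end{proof}

\begin{lemma}
\label{lem:landau}
Let $X$ be determining with $D(X) \geq \rho > 0$. Then
\begin{equation}
\label{eq:landau}
   \Lambda_X \geq \rho
   \qquad \mbox{ and } \qquad
   \int_{\R^d} \min \{ W/\lambda_X , 1/\rho \} \geq 1.
\end{equation}
In particular, $\lambda_X \leq m_d(\rho)$.
\end{lemma}

\begin{proof}
We may assume $D(X) = \rho$, and we take patches $Y_n \subset X$ of density $\rho$.
Lemma~\ref{lem:diffraction} gives $\Lambda_X \geq F_\sigma(0) \geq \rho$.

The functions $g_x(\xi) = \sqrt{W(\xi)} \, e^{2\pi i x \cdot \xi}$, $x \in Y_n$, have the Gram matrix
$A = A_{K,Y_n} \geq \lambda_X I$ in $L^2(\R^d)$.
So the functions $f_y = \sum_x (A^{-1/2})_{yx} \, g_x$, $y \in Y_n$, are orthonormal,
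and any linear map $T$ from their span into a Hilbert space satisfies
\begin{equation}
\label{eq:trace}
   \sum_y \| T f_y \|^2 \leq \lambda_X^{-1} \sum_x \| T g_x \|^2.
\end{equation}
Point evaluation gives $\sum_y |f_y|^2 \leq N_n W / \lambda_X$.

Let $\Pi$ be the orthogonal projection onto the functions $\xi \mapsto \int_{Q_n'} g(x) e^{2\pi i x \cdot \xi} dx$, $g \in L^2(Q_n')$.
The functional $f \mapsto \Pi f(\xi)$ has norm $|Q_n'|^{1/2}$, so that $\sum_y |\Pi f_y|^2 \leq |Q_n'|$ by Bessel's inequality.
The Fourier transform of $g_x$ is the translate by $x$ of one fixed function in $L^2$.
Hence $\|(I-\Pi) g_x\|_2 \to 0$ uniformly for $x \in Q_n$, and~\eqref{eq:trace} yields $\sum_y \|(I-\Pi) f_y\|_2^2 = o(N_n)$.
Altogether, we have the pointwise bound
$$
   \Big( \sum_y |f_y|^2 \Big)^{1/2} \leq \min \{ N_n W/\lambda_X , |Q_n'| \}^{1/2} + \Big( \sum_y |(I-\Pi) f_y|^2 \Big)^{1/2}.
$$
We take $L^2$-norms, divide by $\sqrt{N_n}$ and let $n \to \infty$ to obtain~\eqref{eq:landau}.
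The last claim follows from $\lambda_X \leq \int \min \{ W, \lambda_X/\rho \}$ and $\lambda_X \leq 1$.
\end{proof}

%--------------------------------------------------------------------
\section{The Gap between the Riesz Constants in High Dimensions}
\label{sec:gap}
%--------------------------------------------------------------------
So far we know that $\Lambda_X \geq \max \{ \lambda_X, D(X) \}$.
Now we show that in high dimensions the maximum can be replaced by the sum.
The idea is to shift one coordinate of $\eta$ in $F_\sigma(\eta)$ away from zero, which removes the contribution of the atom of $\sigma$.
The contribution of the rest of $\sigma$ cannot grow much under this shift,
since shifting many coordinates at once would amplify the growth beyond $\Lambda_X$.
We make this precise by comparing sampling with and without replacement, as in de Finetti's theorem~\cite{Diaconis1980}.

For $T > 0$, let $\mu_T(t) = T^{-1} \max \{ 1-|t|/T, 0 \}$, and let $e_j$ be the $j$-th unit vector in $\R^d$.

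\begin{lemma}
\label{lem:gap}
Let $\varphi$ be strictly admissible. There are numbers $\eps_d \to 0$, depending only on $\varphi$ and $d$, with the following property.
If a Radon measure $\sigma \geq 0$ on $\R^d$ satisfies $F_\sigma \leq \Lambda$ on $\R^d$ and
\begin{equation}
\label{eq:average}
   \int_\R F_\sigma(t e_j) \mu_T(t) \, dt \geq \lambda
   \qquad \mbox{ for all } T > 0 \mbox{ and } 1 \leq j \leq d,
\end{equation}
then $\lambda + \sigma(\{0\}) \leq (1+\eps_d) \Lambda$.
\end{lemma}

\begin{proof}
Fix $\delta \in (0,1)$ and $r \in \N$. Let $\mu = \mu_{1/\delta}$ and $g(s) = \int w(s+t) \mu(t) \, dt$.
Then $g \leq \delta$ and $g(s) = O(|s|^{-1-\beta})$. Therefore, the numbers
$$
   a_k = \max_{[k,k+1]} g \, \Big/ \min_{[0,1]} w
   \qquad \mbox{ for } k \in \Z
$$
are summable, and we can choose $M \in \N$ with $\sum_{|k| \geq M} a_k \leq \delta$.
Let $u = \one_{[-M,M]} \, g/w$. Since $w$ is positive and continuous, we have $0 \leq u \leq C_\delta$
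for a constant $C_\delta$ independent of $d$. Moreover, $u(0) \leq \delta$ and
\begin{equation}
\label{eq:sandwich}
   u w \leq g \leq u w + \sum_{|k| \geq M} a_k \, w(\cdot - k).
\end{equation}

The measure $d\nu = W d\sigma$ has total mass $F_\sigma(0) \leq \Lambda$, and $\rho := \nu(\{0\}) = \sigma(\{0\})$.
By~\eqref{eq:average} and the second inequality in~\eqref{eq:sandwich}, we have for each $j$
\begin{equation}
\label{eq:first}
\begin{aligned}
   \lambda \leq \int g(\xi_j) \prod_{i \neq j} w(\xi_i) \, d\sigma
   &\leq \int u(\xi_j) \, d\nu + \sum_{|k| \geq M} a_k F_\sigma(-k e_j) \\
   &\leq \int u(\xi_j) \, d\nu + \delta \Lambda.
\end{aligned}
\end{equation}
For pairwise distinct $j_1,\ldots,j_r$, the first inequality in~\eqref{eq:sandwich} gives
$$
   \int u(\xi_{j_1}) \cdots u(\xi_{j_r}) \, d\nu
   \leq \int_{\R^r} F_\sigma(t_1 e_{j_1} + \ldots + t_r e_{j_r}) \, \mu(t_1) \cdots \mu(t_r) \, dt \leq \Lambda.
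$$
Among all $d^r$ tuples of indices, a fraction of at most $r^2/d$ contains a repetition.
Hence the mean $\bar u(\xi) = d^{-1} \sum_{j=1}^d u(\xi_j)$ satisfies
\begin{equation}
\label{eq:moment}
   \int \bar u^{\,r} \, d\nu \leq \Big( 1 + \frac{r^2 C_\delta^r}{d} \Big) \Lambda.
\end{equation}
We use $\bar u(0) \leq \delta$ at the origin, and Young's inequality $\bar u \leq 1 + \bar u^{\,r}/r$ elsewhere.
Then \eqref{eq:first} and~\eqref{eq:moment} imply
$$
   \lambda - \delta \Lambda \leq \int \bar u \, d\nu
   \leq \delta \rho + (\Lambda - \rho) + \Big( \frac1r + \frac{r C_\delta^r}{d} \Big) \Lambda.
$$
Since $\rho \leq \Lambda$, the claim holds with
$\eps_d = \inf_{\delta,r} ( 2\delta + 1/r + r C_\delta^r/d )$, and this infimum tends to zero as $d \to \infty$.
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $\varphi$ be strictly admissible. Then every determining sequence $X \subset \R^d$ satisfies
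$$
   \lambda_X + D(X) \leq (1+\eps_d) \, \Lambda_X,
$$
where $\eps_d \to 0$ does not depend on $X$.
\end{theorem}

\begin{proof}
We may assume $D(X) > 0$. Lemma~\ref{lem:diffraction} yields a measure with $\sigma(\{0\}) \geq D(X)$
and $\lambda_X \leq F_\sigma \leq \Lambda_X$, to which we apply Lemma~\ref{lem:gap}.
\end{proof}

The same lemma applies to energy minimisation.

\begin{corollary}
\label{cor:energy}
Let $\varphi \geq 0$ be strictly admissible. Then all patches of density $\rho$ in $\R^d$ satisfy
$$
   \mathcal E := \liminf_{n \to \infty} \frac{1}{N_n} \sum_{x,y \in Y_n, \, x \neq y} \Phi(x-y) \geq \rho - \eps_d (1+\rho).
$$
\end{corollary}

\begin{proof}
Assume $\mathcal E < \infty$ and pass to a subsequence that attains the lower limit. Then $F_n \leq F_n(0) \to 1+\mathcal E$.
Since $\Phi \geq 0$ and $\widehat\mu_T \geq 0$, the diagonal terms in~\eqref{eq:Fn} give $\int F_n(te_j) \mu_T(t) \, dt \geq 1$.
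By Lemma~\ref{lem:diffraction} and bounded convergence, Lemma~\ref{lem:gap} applies with $\lambda = 1$ and $\Lambda = 1+\mathcal E$.
Hence $1+\mathcal E \geq (1+\rho)/(1+\eps_d)$.
\end{proof}

By Siegel's mean value theorem~\cite{Siegel1945}, for $d \geq 2$ some lattice of density $\rho$ has energy at most $\rho \int \Phi = \rho$.
So the minimal energy per point tends to $\rho$ for all of these potentials.
For the Gaussian, this is the case $\alpha = \pi$ of~\cite[Theorem~1.2]{Cohn2018}.

%--------------------------------------------------------------------
\section{Determining Lattices from Random Linear Codes}
\label{sec:lattices}
%--------------------------------------------------------------------
In view of~\eqref{eq:symbol}, we need to control $F_\Gamma(\xi)$ at every point $\xi$.
For this purpose, we use the following result of Dhar and Dvir~\cite[Theorem~2.1]{Dhar2024}.

\begin{theorem}
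\label{thm:DD}
Let $d \geq 5$, $\eps,\delta \in (0,1)$, and let $q \geq 64 d/(\eps\delta)^2$ be a prime.
Let $1 \leq t \leq d-4$ be an integer and $S \subset \F_q^d$ with $\# S > q^{t+3}$.
If $V$ is a uniformly random subspace of $\F_q^d$ of codimension $t$, then with probability at least $1-\delta$,
$$
   \big| \, \# (S \cap (k+V)) - q^{-t} \# S \, \big| \leq \eps \, q^{-t} \# S
   \qquad \mbox{ for all } k \in \F_q^d.
$$
\end{theorem}

The statement in~\cite{Dhar2024} is for the largest $t$ with $\# S > q^{t+3}$.
Smaller $t$ follow on choosing a random subspace $V' \subset V$ of that largest codimension,
as $V'$ is uniformly distributed and each coset of $V$ is a union of cosets of $V'$.

\medskip
Let $d$ be large and $1/d \leq \rho \leq d^d$. In this section, the meaning of ``large'' and all implied constants depend only on $\varphi$.
Let $P_0 = d^{2/\beta}$, and fix a prime $q \in [d^{12} P_0, 2 d^{12} P_0]$.
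Since $2^d > q$, there are $P \in [P_0,2P_0]$ and $t \in \Z$ such that
$$
   \Delta^d q^t = \rho, \qquad \mbox{ where } \Delta := P/q \leq 2 d^{-12}.
$$
We have $q^t = \rho \Delta^{-d} > 1$ and $q^{d-t} = P^d/\rho \geq d^d \geq q^4$, so that $1 \leq t \leq d-4$.
For $V$ as in Theorem~\ref{thm:DD}, we define the dual lattices
\begin{equation}
\label{eq:lattice}
   \Gamma = \Delta \, \{ k \in \Z^d : k \bmod q \in V \},
   \quad
   X = P^{-1} \{ k \in \Z^d : k \bmod q \in V^\perp \}.
\end{equation}
Then $\Gamma$ has covolume $\rho$, and so $D(X) = \rho$.

We identify the torus $\R^d / P\Z^d$ with $I^d$, where $I = [-P/2,P/2)$.
It is tiled by the {\em cells} $\Delta (k + [-1/2,1/2)^d)$, $k \in \F_q^d$, and a {\em step function} is one that is constant on each cell.
For any function $g$ on the torus, let
$$
   \Sigma g(\xi) := \rho \sum_{k \in V} g(\xi + \Delta k).
$$

\begin{lemma}
\label{lem:step}
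Let $g$ be a step function with $0 \leq g \leq \tau$. Then, with probability at least $1-2/d$,
$$
   \Big| \Sigma g(\xi) - \int_{I^d} g \Big| \leq \frac3d \int_{I^d} g + 5 q^3 \rho \tau
   \qquad \mbox{ for all } \xi.
$$
\end{lemma}

\begin{proof}
First let $E$ be the union of the cells with indices in a set $S$.
Then $|E| = \rho q^{-t} \# S$, and $\Sigma \one_E = \rho \, \# (S \cap (k+V))$ on the cell with index $k$.
We claim that, with probability at least $1-d^{-4}$,
\begin{equation}
\label{eq:set}
   \sup_\xi \big| \Sigma \one_E(\xi) - |E| \big| \leq |E|/d + 4 q^3 \rho.
\end{equation}
For $\# S > q^{t+3}$, this follows from Theorem~\ref{thm:DD} with $\eps = 1/d$ and $\delta = d^{-4}$.
Otherwise $|E| \leq q^3 \rho$, and the theorem, applied to a superset of $S$ with $q^{t+3}+1$ elements, gives $\Sigma \one_E \leq 4 q^3 \rho$.

Now let $J = d^3$, $s_i = \tau e^{-i/d}$ for $0 \leq i \leq J$, and $s_{J+1} = 0$. The function
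$g_0 = \sum_{i=0}^J (s_i - s_{i+1}) \one_{\{ g \geq s_i \}}$ satisfies $g_0 \leq g \leq e^{1/d} g_0 + s_J$.
With probability at least $1-2/d$, estimate~\eqref{eq:set} holds for all $J+1$ sets $\{ g \geq s_i \}$, and then
$$
   \Big| \Sigma g_0 - \int g_0 \Big| \leq \frac1d \int g_0 + 4 q^3 \rho \tau.
$$
The constant $s_J$ contributes $P^d s_J = P^d e^{-d^2} \tau \leq \rho \tau$, both to $\Sigma$ and to the integral. Hence
\begin{align*}
   \Sigma g &\leq e^{1/d} \Big( (1+1/d) \int g + 4 q^3 \rho \tau \Big) + \rho \tau, \\
   \Sigma g &\geq (1-1/d) \, e^{-1/d} \Big( \int g - \rho \tau \Big) - 4 q^3 \rho \tau,
\end{align*}
which proves the lemma for large $d$.
\end{proof}

Let $\widetilde w = \sum_{n \in \Z} w(\cdot + nP)$. Then $\int_I \widetilde w = 1$, and $0 \leq \widetilde w - w = O(P^{-1-\beta})$ on $I$.
On each univariate cell in $I$, let $w_-$ be the infimum of $w$, and let $w_+$ be the supremum of $\widetilde w$.
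As $w$ has bounded variation, we get
$$
   \int_I (w_+ - w_-) = O(\Delta + P^{-\beta}) = O(d^{-2})
   \quad \mbox{ and } \quad
   \max w_+ = 1 + O(d^{-2}).
$$
The $d$-fold tensor powers of these functions therefore satisfy $W_- \leq W \leq \widetilde W \leq W_+$ on $I^d$, and
\begin{equation}
\label{eq:Wpm}
   F_\Gamma = \Sigma \widetilde W, \qquad \int_{I^d} W_\pm = 1 + O(1/d), \qquad \max W_+ = 1 + O(1/d).
\end{equation}

\begin{theorem}
\label{thm:lattice}
Let $\varphi$ be admissible, $1/d \leq \rho \leq d^d$ and $\tau > 0$.
With probability $1-O(1/d)$, the lattice $X$ in~\eqref{eq:lattice} satisfies
\begin{itemize}
\item[(a)] $\Lambda_X \leq (1+O(1/d)) \, (1+\rho)$,
\item[(b)] $\lambda_X \geq (1-3/d) \int_{I^d} \min \{ W_-, \tau \} - 5 q^3 \rho \tau$,
\item[(c)] $\lambda_X \geq m_d(q^4 \rho) - O(1/d)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from~\eqref{eq:symbol} and Lemma~\ref{lem:step} for $g = \min \{ W_-, \tau \}$.
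Part (c) follows from (b) with $1/(q^4 \rho)$ in place of $\tau$, because $\int_{\R^d} W - \int_{I^d} W_- = O(1/d)$.

To prove (a), let $E = \{ W_+ > q^{-4} \}$, and let $S \subset \F_q^d$ be the index set of its cells. Then
$$
   \widetilde W \leq \min \{ W_+, q^{-4} \} + (\max W_+) \, \one_E.
$$
By Lemma~\ref{lem:step} and~\eqref{eq:Wpm}, the first term contributes at most $1 + O(1/d) + 5\rho/q$ to $F_\Gamma$, with probability at least $1-2/d$.
It remains to show that, with probability $1-O(1/d)$, no coset of $V$ contains two elements of $S$, for then $\Sigma \one_E \leq \rho$.

Since $\sup_{|s| \geq 1/9} w(s) < 1$, there is $\vartheta < 1$ such that $w_+(s) \leq \vartheta$ for all large $d$ and all $s \in I$ with $|s| > 1/8$.
If the centre $z \in I^d$ of a cell has $j$ coordinates of modulus greater than $1/8$, then $W_+(z) \leq 2 \vartheta^j$.
For the cells of $E$, this forces $j \leq n$, where $n = O(\log d)$ is an integer.
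So all but at most $2n$ coordinates of any element of $S-S$ are represented by integers of modulus at most $1/(4\Delta)$, whence
$$
   \# (S-S) \leq (dq)^{2n} \Big( \frac{1}{2\Delta} + 1 \Big)^{d-2n}.
$$
A fixed nonzero vector lies in $V$ with probability at most $q^{-t} = \Delta^d/\rho \leq d \Delta^d$.
Thus $V$ contains a nonzero element of $S-S$ with probability at most
$$
   d \, (dP)^{2n} ( 1/2 + \Delta )^{d-2n} = 2^{-d} e^{O(\log^2 d)} = O(1/d).
$$
This completes the proof of (a).
\end{proof}

%--------------------------------------------------------------------
\section{Optimal Condition Numbers}
\label{sec:optimal}
%--------------------------------------------------------------------
The bounds of the last three sections match, which gives our main result.

\begin{theorem}
\label{thm:main}
Let $\varphi$ be strictly admissible. Then
$$
   \lim_{d \to \infty} \, \sup_{\rho > 0} \left| \frac{1+\rho}{\kappa_d(\rho)} - \Psi \left( \frac{\log \rho - hd}{\sqrt{vd}} \right) \right| = 0,
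$$
and the same holds with $\kappa_d^\lat$ in place of $\kappa_d$.
\end{theorem}

\begin{proof}
Since $\kappa_d \leq \kappa_d^\lat$, it suffices to bound $\kappa_d$ from below and $\kappa_d^\lat$ from above.
All terms $o(1)$ below are uniform in $\rho$.

Let $X$ be determining with $D(X) \geq \rho$, and write $m = m_d(\rho)$.
Theorem~\ref{thm:gap} and Lemma~\ref{lem:landau} give $(1+\eps_d) \kappa_X \geq 1 + \rho/\lambda_X \geq 1 + \rho/m$. Therefore,
$$
   \frac{1+\rho}{\kappa_d(\rho)} \leq (1+\eps_d) \left( m + \frac{m(1-m)}{m+\rho} \right).
$$
The last fraction is at most $1/d$ for $\rho \geq d$. For $\rho \leq d$, it is at most $1 - m_d(d)$,
which tends to zero by Lemma~\ref{lem:clt}, as $h > 0$.
By the same lemma, $(1+\rho)/\kappa_d(\rho) \leq G_d(\rho) + o(1)$.

For $1/d \leq \rho \leq d^d$, parts (a) and (c) of Theorem~\ref{thm:lattice} yield
$$
   \frac{1+\rho}{\kappa_d^\lat(\rho)} \geq m_d(q^4 \rho) - O(1/d) = G_d(\rho) - o(1),
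$$
where we used Lemma~\ref{lem:clt} and $\log q = o(\sqrt d)$.
The resulting lower bound extends to $\rho < 1/d$, where $\kappa_d^\lat(\rho) \leq \kappa_d^\lat(1/d) \to 1$,
and to $\rho > d^d$, where $G_d(\rho) \leq G_d(d^d) \to 0$.
\end{proof}

\begin{corollary}
\label{cor:main}
Let $\varphi$ be strictly admissible.
\begin{itemize}
\item[(a)] For any $R < h$, we have $\kappa_d(\rho) = (1+o(1))(1+\rho)$, uniformly for $\rho \leq e^{Rd}$.
\item[(b)] For any $\kappa > 1$, the supremum of the densities of all determining sequences in $\R^d$
with condition number at most $\kappa$ tends to $\kappa - 1$. \qed
\end{itemize}
\end{corollary}

Well beyond the density $e^{hd}$, Theorem~\ref{thm:main} only says that $\kappa_d(\rho)/\rho \to \infty$.
Our estimates also determine the exponential rate in that range.

\begin{theorem}
\label{thm:rate}
Let $\varphi$ be strictly admissible and $R \geq 0$. Then
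$$
   \lim_{d \to \infty} \frac1d \log \kappa_d(e^{Rd}) = \gamma(R) := \sup_{0 < \alpha \leq 1} \frac1\alpha \Big( R - \log \int_\R w^\alpha \Big),
$$
and the same holds with $\kappa_d^\lat$ in place of $\kappa_d$.
\end{theorem}

\begin{proof}
Let $\rho = e^{Rd}$, and let $X$ be determining with $D(X) \geq \rho$.
We insert $\min \{ a,b \} \leq a^\alpha b^{1-\alpha}$ into~\eqref{eq:landau} and obtain
$$
   \kappa_X^\alpha \geq (\rho/\lambda_X)^\alpha \geq \rho \, \Big( \int w^\alpha \Big)^{-d}.
$$
Hence $\kappa_d(\rho) \geq e^{\gamma(R) d}$. The choice $\alpha = 1$ shows $\gamma(R) \geq R$,
so that for $R < h$ the matching upper bound follows from Theorem~\ref{thm:main}.

Now let $R \geq h$ and $s' > s > \gamma(R)$, whereby $s > h$. For $a > 0$, consider the smooth convex function
$$
   \chi_a(\alpha) = \alpha s + \log \int_{-a}^a w^\alpha \qquad \mbox{ for } \alpha \geq 0.
$$
For each $\alpha \in [0,1]$, the value $\chi_a(\alpha)$ increases to a limit in $(R,\infty]$ as $a \to \infty$.
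By compactness, $\min_{[0,1]} \chi_a > R$ for large $a$. Moreover, $\chi_a'(1) \to s - h > 0$.
We can therefore fix $a$ and $\eps > 0$ with $\inf_{\alpha \geq 0} \chi_a(\alpha) > R + \eps$.

The Cram\'er--Chernoff theorem~\cite{Chernoff1952} states that independent copies $Z_j$ of a bounded random variable $Z$ satisfy
$$
   \lim_{d \to \infty} \frac1d \log \mathbb P ( Z_1 + \ldots + Z_d \leq sd ) = \inf_{\alpha \geq 0} \big( \alpha s + \log \mathbb E \, e^{-\alpha Z} \big).
$$
We apply it to $-\log w$ under the uniform distribution on $[-a,a]$. It shows that the set
$B_d = \{ \xi \in [-a,a]^d : W(\xi) \geq e^{-sd} \}$ has volume at least $e^{\eps d} \rho$ for large $d$.
As $w_-/w \to 1$ uniformly on $[-a,a]$, we also have $W_- \geq \tau := e^{-s'd}$ on $B_d$ for large $d$.
By parts (a) and (b) of Theorem~\ref{thm:lattice}, some lattice $X$ of density $\rho$ then satisfies
$$
   \Lambda_X \leq 3 \rho
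   \qquad \mbox{ and } \qquad
   \lambda_X \geq \big( e^{\eps d}/2 - 5 q^3 \big) \rho \tau \geq \rho \tau.
$$
Thus $\kappa_d^\lat(\rho) \leq 3 e^{s'd}$, and we let $s'$ decrease to $\gamma(R)$.
\end{proof}

For the Gaussian, we have $h = v = 1/2$ and $\int w^\alpha = \alpha^{-1/2}$.
This gives $\gamma(R) = R$ for $R \leq 1/2$, and $\gamma(R) = e^{2R-1}/2$ for $R \geq 1/2$.

%--------------------------------------------------------------------
\section{Comparison with Tensor Product Samples}
\label{sec:tensor}
%--------------------------------------------------------------------
We now show that no choice of the univariate factors, however irregular, brings a product sample close to $1+\rho$.

\begin{theorem}
\label{thm:tensor}
Let $\varphi$ be strictly admissible. There is a constant $C_\varphi > 1$ such that,
for all $d$ and all determining sequences $X_1,\ldots,X_d \subset \R$, the product $X = X_1 \times \ldots \times X_d$ satisfies
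$$
   \kappa_X \geq C_\varphi^d \, D(X).
$$
\end{theorem}

\begin{proof}
The matrix $A_{K,X}$ is the tensor product of the univariate kernel matrices, so that $\kappa_X = \prod_j \kappa_{X_j}$.
Also, $D(X) = \prod_j D(X_j)$.
Let $C_\varphi$ be the infimum of $\kappa_Y / D(Y)$ over all determining $Y \subset \R$ of positive density.
The stated inequality then holds, and by Lemma~\ref{lem:landau} we have
\begin{equation}
\label{eq:univariate}
   \kappa_Y / D(Y) \geq 1/m_1(D(Y)) \geq 1.
\end{equation}

Suppose that $C_\varphi = 1$, and choose $Y_n$ with $\kappa_{Y_n} / D(Y_n) \to 1$.
The function $m_1$ is nonincreasing, and $m_1(\rho) < 1$ for $\rho > 1$.
So~\eqref{eq:univariate} implies $\limsup D(Y_n) \leq 1$.
Since $\kappa_{Y_n} \geq 1$, we get $D(Y_n) \to 1$ and $\kappa_{Y_n} \to 1$.
The products $Y_n \times \ldots \times Y_n$ then show that $\kappa_d(1/2) = 1$ for every $d$.
But $\kappa_d(1/2) \to 3/2$ by Corollary~\ref{cor:main}, a contradiction.
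\end{proof}

For the Gaussian on $\Z^d$, formula~\eqref{eq:symbol} and the classical values of Jacobi's theta functions give the number quoted in the introduction,
$$
   \kappa_{\Z^d} = \left( \frac{\sum_{n \in \Z} e^{-\pi n^2}}{\sum_{n \in \Z} (-1)^n e^{-\pi n^2}} \right)^d = 2^{d/4}.
$$

Finally, the positivity of $w$ cannot be dropped from Theorems~\ref{thm:gap}, \ref{thm:main} and~\ref{thm:tensor}.

\begin{theorem}
\label{thm:fejer}
For any admissible $\varphi$ and any fixed $\rho > 0$, we have
$$
   \max \{ 1, \rho \} \leq \kappa_d(\rho) \leq 1 + \rho + o(1) \qquad \mbox{ as } d \to \infty.
$$
For the Fej\'er kernel $\varphi(x) = (\sin \pi x)^2/(\pi x)^2$, we have $\kappa_d(\rho) \to \max \{ 1,\rho \}$,
and this limit is attained by tensor product grids.
\end{theorem}

\begin{proof}
The two bounds follow from Lemmas~\ref{lem:clt} and~\ref{lem:landau} and Theorem~\ref{thm:lattice}, none of which requires $w > 0$.
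The Fej\'er kernel is admissible, with $w(\xi) = \max \{ 1-|\xi|, 0 \}$.
For $1 \leq b < 2$, the function $\sum_{n \in \Z} w(\xi + bn)$ has maximum $1$ and minimum $2-b$.
By~\eqref{eq:symbol}, the grid $b^{-1} \Z^d$ has density $b^d$ and condition number $(2-b)^{-d}$.
For $\rho \leq 1$ we take $b = 1$. For $\rho > 1$ we take $b = \rho^{1/d}$, and then $(2-b)^{-d} \to \rho$.
\end{proof}

\section{Conclusion and Future Work}
At a fixed density, the exponential ill-conditioning of tensor product sampling is due to the samples.
For strictly admissible kernels, the unavoidable condition number is asymptotic to $1+\rho$ up to the entropy threshold,
and it is attained by lattices that are described by one matrix over a field of polynomial size.
These lattices are random, and they give up the Kronecker structure of the kernel matrix,
so an explicit construction with a fast evaluation of $L$ would be of practical interest.
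We have not tried to optimise the rate at which $\eps_d$ tends to zero.
It also remains open which limits between $\max \{ 1,\rho \}$ and $1+\rho$ occur when the spectral density has zeros.

\end{document}
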